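\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\begin{document}
\title{A Direct Proof of Optimal Deterministic\\ Dynamic Pricing for Online Set Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Direct Proof of Dynamic Pricing for Online Set Cover}
\institute{}
\maketitle

\begin{abstract}
We revisit dynamic pricing for online set cover, where a server posts prices on
the sets, each uncovered client buys a cheapest set containing its element, and
the server learns the element after the purchase. Bender, Desai, He, Thompson and
Upreti proved that the best deterministic competitive ratio, as a function of the
frequency $f$, is exactly $f$. We give a short, self-contained proof by posting
the residual costs of Bar-Yehuda and Even, plus a constant, as the prices. This
removes the preference graphs and the longest-path procedure of the original
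proof. Separately, we show that a deterministic server which sees only the
purchased sets has an unbounded ratio, even for $f=2$.

\keywords{Online Set Cover \and Dynamic Pricing \and Residual Costs}
\end{abstract}

\section{Introduction}
This paper concerns online set cover when the clients, rather than the server,
decide which sets are bought. The server's only influence is a list of prices,
which it must post before it knows the next request. Bender et
al.~\cite{bender2024} showed that, for deterministic algorithms measured by the
frequency of the input, this loss of control costs nothing. We show that one
explicit formula for the prices is enough to prove their theorem.

\subsection{Problem Statement}
We use the notation of \cite{bender2024}. An instance of Online Set Cover (OSC)
has a finite universe $X$, a family $\mathcal{S}$ of subsets covering $X$, and a
cost $c_S\ge 0$ for each $S\in\mathcal{S}$, all known in advance. We write
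$\mathcal{S}_\eta$ for the family of sets containing the element $\eta$, and call
$f=\max_\eta|\mathcal{S}_\eta|$ the \textbf{frequency}. Elements are requested one
at a time, and each must be covered by a purchased set before the next arrives.
Purchases are permanent.

In Dynamic Pricing Set Cover (DPSC), the algorithm posts a surcharge
$\rho(S)\ge0$ on every set, making its price $\pi(S)=c_S+\rho(S)$. A client whose
element $\eta$ is already covered does nothing. Any other client buys a set of
minimum price in $\mathcal{S}_\eta$, breaking ties arbitrarily. Only after a
purchase does the algorithm learn $\eta$ and revise its surcharges. The algorithm
of \cite{bender2024} uses the same information, as its authors explain in their
Section~5.

In either problem, the cost of an algorithm is the sum of $c_S$ over the
purchased sets, so surcharges are not counted. Let \textsc{Opt} be the least cost
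of a subfamily covering all requests. An algorithm is $\alpha$-competitive if its
cost never exceeds $\alpha\cdot\textsc{Opt}$.

\subsection{Related Work}
\subsubsection{Online Set Cover}
Bar-Yehuda and Even \cite{baryehuda1981,baryehuda1985} gave the classical
$f$-approximation: take an uncovered element, buy a set of least residual cost
containing it, and subtract that amount from the residual cost of every set
containing it. This rule also works online. Buchbinder and Naor
\cite{buchbinder2009} treat it by the primal-dual method, and Koufogiannakis and
Young \cite{koufogiannakis2013} analyze a generalization by charging directly to
an optimal solution. Our update is this rule, and our counting argument is that
standard charging argument. The lower bound is due to Alon et al.~\cite{alon2003}
and is also the one used in \cite{bender2024}. We prove both bounds in full.

\subsubsection{Dynamic Pricing}
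Cohen et al.~\cite{cohen2015} developed dynamic pricing for task systems,
$k$-server and metric matching, and emphasized the question of how much the server
must observe. In a different strategic model, where the players are the sets,
Piliouras et al.~\cite{piliouras2012} gave best-response dynamics that simulate
the rule of Bar-Yehuda and Even.

The closest work is \cite{bender2024}, which contains the only earlier proof of
Theorem~\ref{thm:main} that we know. Its upper bound has four steps:
\begin{itemize}
  \item The choices of an online algorithm are encoded in a preference graph.
  \item If this graph is acyclic, a procedure \textsc{PathPrice} is shown to
  compute its longest-path lengths and to turn them into prices that reproduce
  the choices (Lemmas 3 and 4 there).
  \item The graphs of the primal-dual algorithm are shown to be acyclic (Lemma 5
  there).
  \item The competitive ratio of that algorithm is quoted from
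  \cite{buchbinder2009}.
\end{itemize}
The third step already notes that the algorithm picks a set of least residual
cost. Our simplification is to use the residual costs themselves as prices, after
which none of the first three steps is needed. As in \textsc{PathPrice}, we add
the largest set cost to keep the surcharges nonnegative.

\subsection{Our Results}
We reprove the main theorem of \cite{bender2024} in its exact form (Theorem 3
there, which implies Theorem 1 there).

\begin{theorem}[\cite{bender2024}]\label{thm:main}
DPSC has a deterministic $f$-competitive algorithm. For every $f\ge1$, no
deterministic algorithm for OSC or DPSC achieves a smaller ratio on all instances
of frequency $f$.
\end{theorem}

Section~\ref{sec:discount} contains the entire proof. The algorithm changes at
most $f$ prices per purchase, and its guarantee holds however the clients break
ties. Section~\ref{sec:blind} is an independent supplement, which shows that the
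theorem fails if the server never learns the requested elements.

\section{A Strongly Competitive Pricing Algorithm}\label{sec:discount}
Without surcharges, clients may keep buying small sets when one slightly more
expensive set would serve them all. To prevent this, each purchase earns a
discount for every set that could have served the buyer.

\begin{definition}[\textsc{Discount}]
Let $C=\max_S c_S$. Keep a discount $d_S$ for each set $S$, initially $0$.
\begin{enumerate}
  \item Post the surcharges $\rho(S)=C-d_S$, so that $\pi(S)=C+(c_S-d_S)$.
  \item After the client of $\eta$ buys $T$, let $\delta=c_T-d_T$, add $\delta$
  to $d_S$ for every $S\in\mathcal{S}_\eta$, and return to step 1.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:upper}
\textsc{Discount} posts nonnegative surcharges and is $f$-competitive.
\end{lemma}

\begin{proof}
We claim that $0\le d_S\le c_S$ for all $S$ at all times. This holds initially.
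If it holds before a purchase, then because $T$ is a cheapest set containing
$\eta$, we have $0\le\delta\le c_S-d_S$ for all $S\in\mathcal{S}_\eta$. So the
update preserves the claim, and in particular $\rho(S)\ge0$. The update also makes
$d_T=c_T$, and this persists because discounts never decrease.

Let $\mathcal{O}$ be an optimal cover of all the requests. Each purchase adds at
most $f\delta$ to $\sum_{S\in\mathcal{S}}d_S$. It adds at least $\delta$ to
$\sum_{S\in\mathcal{O}}d_S$, since some set of $\mathcal{O}$ contains $\eta$.
Therefore, at the end,
\[
  \sum_{S\text{ purchased}}c_S
  \;\le\;\sum_{S\in\mathcal{S}}d_S
  \;\le\;f\sum_{S\in\mathcal{O}}d_S
  \;\le\;f\sum_{S\in\mathcal{O}}c_S
  \;=\;f\cdot\textsc{Opt},
\]
as required. \qed
\end{proof}

The matching lower bound holds even when the server chooses the sets itself.

\begin{lemma}[Construction from \cite{alon2003}]\label{lem:lower}
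For every $f\ge1$ and every deterministic OSC algorithm, there is an input of
frequency $f$ on which the algorithm pays $f$ and the optimal cost is $1$.
\end{lemma}

\begin{proof}
Let the elements be the nonempty subsets $\eta$ of $\{1,\dots,f\}$, and take the
$f$ sets $S_i=\{\eta\mid i\in\eta\}$, each of cost $1$. The frequency is $f$.
While some set is unpurchased, request the element
$\{i\mid S_i\text{ is unpurchased}\}$. This element is uncovered, so every request
forces a purchase, and the algorithm ends up buying all $f$ sets. Each request is
a subset of the previous one, so for any $i$ in the last request, $S_i$ alone
covers them all. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Lemma~\ref{lem:upper} is the upper bound, and Lemma~\ref{lem:lower} is the lower
bound for OSC. The latter also applies to DPSC, since a deterministic pricing
algorithm whose clients break ties by a fixed order is a deterministic OSC
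algorithm. \qed
\end{proof}

\section{Performance of Blind Pricing}\label{sec:blind}
Bender et al.~\cite[Section~5]{bender2024} ask whether hiding the identity of the
clients makes any dynamic pricing problem harder. We show that set cover is such
a problem, so the information used in step 2 of \textsc{Discount} cannot simply be
dropped. Call a deterministic pricing algorithm \textbf{blind} if its surcharges
depend only on the set system, the costs, and the sequence of sets purchased so
far.

\begin{lemma}\label{lem:blind}
Suppose that clients break ties by any fixed order of the sets. For every integer
$k\ge2$, there is a weighted set system of frequency $2$ on which every blind
algorithm has competitive ratio at least $k/2$.
\end{lemma}

\begin{proof}
The elements are the cells of a grid with $k$ rows and $k^2$ columns. The sets are
the rows, of cost $k$ each, and the columns, of cost $1$ each. While an uncovered
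cell remains, request one, choosing a cell whose client would buy its row whenever
possible. At the end, all rows or all columns have been bought, so the algorithm
pays at least $k^2$. Let $R$ be the row of the last request. Then $R$ was still
unpurchased when each of the requests arrived.

Now replace every request that bought a column by the cell of that column in $R$.
We claim that the new sequence causes the same purchases. If the purchases agree
before some step, then by blindness so do the prices, and an unchanged request
buys the same row as before. A replaced request is uncovered, since neither $R$
nor its column has been bought. By construction, no uncovered cell would buy a row
at this step, so its client buys the same column as before. The claim follows by
induction.

At most $k$ requests bought a row, and all other requests of the new sequence lie
in $R$. Hence $R$ and at most $k$ columns cover the new sequence, at cost at most
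$2k$, while the algorithm still pays at least $k^2$. \qed
\end{proof}

\section{Conclusion and Further Work}
The optimal deterministic ratio $f$ is attained by posting residual costs, plus a
constant, as prices. The characterization of all priceable algorithms in
\cite[Theorem~2]{bender2024} is a separate result, which we neither use nor
reprove.

The adversary in Lemma~\ref{lem:blind} must predict the posted prices, so its
proof covers only deterministic algorithms. We leave open the best ratio of a
randomized server that sees only the purchased sets.

\begin{thebibliography}{8}

\bibitem{alon2003}
Alon, N., Awerbuch, B., Azar, Y., Buchbinder, N., Naor, J.: The online set cover
problem. In: Proceedings of the 35th Annual ACM Symposium on Theory of Computing.
pp. 100--105 (2003)

\bibitem{baryehuda1981}
Bar-Yehuda, R., Even, S.: A linear-time approximation algorithm for the weighted
vertex cover problem. Journal of Algorithms \textbf{2}, 198--203 (1981)

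\bibitem{baryehuda1985}
Bar-Yehuda, R., Even, S.: A local-ratio theorem for approximating the weighted
vertex cover problem. Annals of Discrete Mathematics \textbf{25}, 27--46 (1985)

\bibitem{bender2024}
Bender, M., Desai, A., He, J., Thompson, O., Upreti, P.: Dynamic pricing
algorithms for online set cover (2024), \url{https://arxiv.org/abs/2409.15094}

\bibitem{buchbinder2009}
Buchbinder, N., Naor, J.: The design of competitive online algorithms via a
primal-dual approach. Foundations and Trends in Theoretical Computer Science
\textbf{3}(2--3), 93--263 (2009)

\bibitem{cohen2015}
Cohen, I.R., Eden, A., Fiat, A., Je{\.z}, {\L}.: Pricing online decisions: Beyond
auctions (2015), \url{https://arxiv.org/abs/1504.01093}

\bibitem{koufogiannakis2013}
Koufogiannakis, C., Young, N.E.: Greedy $\Delta$-approximation algorithm for
covering with arbitrary constraints and submodular cost. Algorithmica
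\textbf{66}, 113--152 (2013), \url{https://arxiv.org/abs/0807.0644}

\bibitem{piliouras2012}
Piliouras, G., Valla, T., V{\'e}gh, L.A.: LP-based covering games with low price
of anarchy (2012), \url{https://arxiv.org/abs/1203.0050}

\end{thebibliography}
\end{document}
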